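\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title[Ergodic MFG with measurable controlled diffusion]{Ergodic mean-field games with a measurable, uniformly elliptic, controlled diffusion}
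\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove existence of equilibria for ergodic mean-field games in $\R^m$ whose drift, diffusion matrix and cost are controlled and only measurable in the state. The diffusion is uniformly elliptic, the drift is dissipative with polynomial growth, the action set is compact, and feedbacks may be randomized. The cost has polynomial growth in the state. For $m\ge2$ it may grow like the power $1/(m-1)$ of the local density, which is the best exponent independent of the ellipticity constants. When the diffusion is controlled, the coupling is the sum of a weakly continuous term and a strongly continuous monotone term. When it is not controlled, strong continuity of the coupling is enough, and we show that this is the only case in which it is always enough. Equilibria are characterized by the PDE system, in which the Bellman equation holds in the $L^p$-viscosity sense and almost everywhere.
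\end{abstract}

\maketitle

\section{Introduction}

We consider a stationary mean-field game (MFG) in $\R^m$ in which the players control both the drift and the diffusion, and none of the data is assumed continuous in the state. For $\alpha$ in a nonempty compact metric space $A$, let
\[
\cL_\alpha\varphi(x)=\tr\big(a(x,\alpha)D^2\varphi(x)\big)+b(x,\alpha)\cdot\nabla\varphi(x).
\]
A \emph{feedback} is a Borel family $\nu=(\nu_x)_{x\in\R^m}$ of probability measures on $A$. It is \emph{pure} if these are Dirac masses. We put $\cL_\nu\varphi(x)=\int_A\cL_\alpha\varphi(x)\,\nu_x(d\alpha)$. The problem is to find a constant $c$, a function $u$, a probability density $\mu$ and a feedback $\nu$ such that
\begin{equation}\label{eq:mfg}
\left\{
\begin{aligned}
&\min_{\alpha\in A}\{-\cL_\alpha u(x)+f(x,\alpha,\mu)\}=c,\qquad \cL_\nu^*\mu=0,\\
&\nu_x\text{ is carried by }\argmin_{\alpha\in A}\{-\cL_\alpha u(x)+f(x,\alpha,\mu)\}.
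\end{aligned}\right.
\end{equation}
The first line couples a Hamilton--Jacobi--Bellman (HJB) equation with a Fokker--Planck--Kolmogorov equation.

Our starting point is the work of Kouhkouh \cite[Theorem 4.1, Corollary 4.4]{K2}, which relates \eqref{eq:mfg} to an optimization problem over invariant measures and deduces existence of solutions. There $a$ is continuous and of class $W^{1,s}_{\loc}$ in $x$ with $s>m$. The data are weak-$*$ continuous functions of the feedback, the closures of all the generators have the same domain, and $f$ has a Fr\'echet derivative in $\mu$ with a sign condition. Uniqueness of $u$ is stated for locally Lipschitz drifts of linear growth. We use none of these hypotheses.

We identify an absolutely continuous measure with its density, write $\langle\ell,\pi\rangle=\int\ell\,d\pi$, and abbreviate $f(\cdot,\cdot,\mu)$ to $f(\mu)$. The set of \emph{occupation measures} is
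\[
\cK=\Big\{\pi\text{ probability on }\R^m\times A:\ \int\cL_\alpha\varphi(x)\,\pi(dx,d\alpha)=0\quad\forall\varphi\in C_c^\infty(\R^m)\Big\},
\]
and $\cQ$ is the set of their marginals on $\R^m$. The equation $\cL^*_\nu\mu=0$ means that $\mu\otimes\nu:=\mu(dx)\nu_x(d\alpha)$ belongs to $\cK$. Marginals of $\pi,\pi',\pi_n$ are denoted by $\mu,\mu',\mu_n$. Finally, $V(x)=(1+|x|^2)^{1/2}$ and $B_r=B_r(0)$.

In short, the \textbf{main result} (Theorem \ref{thm:main}) is the following.

\smallskip
\noindent\textit{Under (H1)--(H3) below, two properties of $\pi=\mu\otimes\nu$ are equivalent:}
\begin{enumerate}[label=(\Roman*)]
\item \textit{$\pi$ minimizes $\pi'\mapsto\langle f(\mu),\pi'\rangle$ over $\cK$;}
\item \textit{$(\mu,\nu)$ is part of a solution $(c,u,\mu,\nu)$ of \eqref{eq:mfg} in which $c=\langle f(\mu),\pi\rangle$ and $c$ is the least ergodic constant of the HJB equation.}
\end{enumerate}
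\textit{Given such $\mu$ and $c$, the function $u$ is unique up to a constant among functions of polynomial growth. If (H4) also holds, such a $\pi$ exists.}
\smallskip

We also determine exactly when strong continuity of $f$ in $\mu$ guarantees an equilibrium: under (H1)--(H3), it does so if and only if the diffusion matrix is not controlled (Theorem \ref{thm:dich}).

\subsection{Assumptions}\label{sec:ass}

Fix $d\ge1$ and a finite exponent $p\ge m$ with $p>1$, and let $p'=p/(p-1)$. For $m\geq2$, the choice $p=m$ allows the fastest growth in (H3). A function on $\R^m\times A$ is \emph{Carath\'eodory} if it is Borel in $x$ and continuous in $\alpha$. Let $\cD$ be the set of probability densities with $\int V^d(\mu+\mu^{p'})\,dx<\infty$, seen as a subset of $L^1_d:=L^1(\R^m;V^d\,dx)$.

\begin{description}
\item[H1] $a$ and $b$ are Carath\'eodory, $a$ is symmetric, and $\underline\Lambda I\le a(x,\alpha)\le\overline\Lambda I$ for constants $0<\underline\Lambda\le\overline\Lambda$.
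\item[H2] There are $\chi,\gamma_1,\gamma_2,K_b>0$ and $\theta\ge0$ such that
\[
b(x,\alpha)\cdot x\le\gamma_1-\gamma_2|x|^\chi,\qquad |b(x,\alpha)|\le K_bV(x)^\theta .
\]
\item[H3] For $\mu\in\cD$ the function $f(\mu)$ is Carath\'eodory, and for a.e.\ $x$
\[
\max_{\alpha\in A}|f(x,\alpha,\mu)|\le K_f(\mu)\,V(x)^d\big(1+\mu(x)^{1/(p-1)}\big),
\]
where $K_f$ is bounded on every subset of $\cD$ that is bounded in $L^1_d$.
\end{description}

We call $f$ \emph{strongly} (respectively \emph{weakly}) \emph{continuous} if
\[
\max_{\alpha\in A}|f(\cdot,\alpha,\mu_n)-f(\cdot,\alpha,\mu)|\to0\quad\text{in measure on every ball}
\]
whenever $\mu_n,\mu\in\cD$ and $\mu_n\to\mu$ strongly (respectively weakly) in $L^1_d$. Continuous functions of the local value $\mu(x)$ are strongly continuous, but in general not weakly continuous. A function $g(x,\mu)$ is \emph{monotone}, in the sense of Lasry and Lions, if
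\[
\langle g(\mu)-g(\mu'),\mu-\mu'\rangle\ge0\qquad\text{for all }\mu,\mu'\in\cD,
\]
and \emph{strictly monotone} if moreover equality forces $\mu=\mu'$.

\begin{description}
\item[H4] One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $a(x,\cdot)$ is constant for a.e.\ $x$, and $f$ is strongly continuous.
\item $f(x,\alpha,\mu)=f_0(x,\alpha,\mu)+g(x,\mu)$, where both terms satisfy (H3), $f_0$ is weakly continuous, and $g$ is strongly continuous and monotone.
\end{enumerate}
\end{description}

No monotonicity or separability is required of $f$ in (a), or of $f_0$ in (b). The bounds in (H1) and (H2) are (A3), (A4) and (A6) of \cite{K2}, without the restriction $\theta\le d$. Assumption (H3) is the polynomial growth that \cite{K2} intends by its (A5), made uniform in $\mu$ and enlarged by the local term.

\subsection{Related results}

Mean-field games were introduced in \cite{HMC,LL}. In the whole space, Arapostathis, Biswas and Carroll \cite{ABC} obtained ergodic equilibria through occupation measures, for an uncontrolled diffusion matrix and locally Lipschitz dynamics. Local couplings with constant diffusion are treated in \cite{CC}. These papers also cover stabilizing mechanisms other than (H2), which we do not.

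For controlled diffusion, Lacker \cite{La} proved existence on a finite horizon with regular coefficients, and Andrade and Pimentel \cite{AP} studied a class of stationary potential systems. The closest result to ours is that of Sales and Smears \cite{SS}. They solve a stationary fully nonlinear system on a bounded convex domain, allowing randomization as we do. Their data are continuous, the diffusion satisfies the Cordes condition, and the coupling is completely continuous, which excludes local couplings. Primal--dual characterizations of finite-horizon equilibria are given in \cite{GHZZ,SD}.

With measurable $a$ and $m\ge3$, even linear equations may have several viscosity solutions and no Sobolev solution \cite{Na}. One therefore cannot use $u$ as a test function in the equation for $\mu$, which is the usual link between the two equations. We replace $u$ by Sobolev solutions of cut-off equations. This device is due to Krylov \cite{Kr}. For a single equation with Dirichlet data, extremal viscosity solutions are studied in \cite{JS}, and Criens, Park and Park \cite{CPP} have recently given control representations of them. What we add is an ergodic version in $\R^m$ with no duality gap, and a proof that optimal occupation measures are carried by the minimizers computed from the \emph{pointwise} derivatives of $u$.

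Several other ideas are borrowed. Duality for occupation measures goes back to \cite{FV,BB}, and the reverse H\"older inequality for adjoint solutions to \cite{FS}. The Liouville argument is that of \cite{BC}. Minty's method was applied to stationary games in \cite{FG}. The freezing of coefficients in \S\ref{sec:compact} is in the spirit of compensated compactness \cite{Ta}.

Our conclusions differ from those stated in \cite{K2} in four respects. The measure in the cost is frozen in (I), feedbacks may be randomized, $\mu$ need not be a Sobolev function, and the growth exponent of $u$ is $d+2-\chi$. We show in \S\ref{sec:ex} that these changes are needed. Corollary \ref{cor:reg} gives conditions under which Sobolev regularity and pure feedbacks are recovered.

\textbf{Section \ref{sec:known}} lists the results that we quote. \textbf{Section \ref{sec:prelim}} treats the primal and dual problems for a fixed cost and the compactness of $\cQ$. \textbf{Section \ref{sec:main}} contains the main theorems, followed by remarks and examples.

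\section{Survey of known results}\label{sec:known}

\subsection{On equations with measurable ingredients}

The Pucci operators are
\[
\cP^-(X)=\min\{-\tr(MX):\underline\Lambda I\le M\le\overline\Lambda I\},\qquad \cP^+(X)=-\cP^-(-X).
\]
Let $\Omega$ be a ball. An operator $G(x,\xi,X)$, measurable in $x$, is \emph{admissible} with constant $\Gamma$ if $G(\cdot,0,0)\in L^p(\Omega)$ and
\[
G(x,\xi,X)-G(x,\xi',X')\ge\cP^-(X-X')-\Gamma|\xi-\xi'|.
\]
We write $G[\varphi]=G(x,\nabla\varphi,D^2\varphi)$. A continuous $u$ satisfies $G[u]\le0$ in the ($L^p$-)\emph{viscosity sense} if $\operatorname{ess\,lim\,inf}_{x\to x_0}G[\varphi](x)\le0$ whenever $\varphi\in W^{2,p}_\loc$ and $u-\varphi$ has a local maximum at $x_0$. Supersolutions are defined symmetrically, and solutions satisfy both inequalities.

\begin{theorem}\label{thm:known}
Let $G,G',G_n$ be admissible with constant $\Gamma$, and let $\Omega'\Subset\Omega$ be a ball.
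\begin{enumerate}[label=\textbf{S.\arabic*},ref=S.\arabic*]
\item\label{S1} \emph{[Consistency]} For $u\in W^{2,p}_\loc(\Omega)$, each of the inequalities $G[u]\le0$ and $G[u]\ge0$ holds in the viscosity sense if and only if it holds a.e.
\item\label{S2} \emph{[Pointwise derivatives]} A viscosity solution of $G[u]=0$ has a second order Taylor expansion at a.e.\ point. With the derivatives so defined, each of the inequalities $G'[u]\le0$ and $G'[u]\ge0$ holds in the viscosity sense if and only if it holds a.e.
\item\label{S3} \emph{[Stability]} Let $G_n[u_n]\le0$ in the viscosity sense and $u_n\to u$ locally uniformly. Suppose that $G_n[\varphi]\to G[\varphi]$ in $L^p(B)$ for all balls $B\subset\Omega$ and $\varphi\in W^{2,p}(B)$. Then $G[u]\le0$ in the viscosity sense. The same holds for supersolutions.
\item\label{S4} \emph{[Existence]} The equation $G[u]=0$ has a viscosity solution $u\in C(\overline\Omega)$ that vanishes on $\partial\Omega$.
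\item\label{S5} \emph{[Regularity]} Let $G_0(x,X)=\inf_\iota\{-\tr(M_\iota(x)X)\}$, where the family $(M_\iota)$ is equicontinuous on $\overline\Omega$ and $\underline\Lambda I\le M_\iota\le\overline\Lambda I$. Suppose that $|G-G_0|\le\Gamma|\xi|+h(x)$ with $h\in L^s(\Omega)$, $p\le s<\infty$. Then every bounded viscosity solution of $G[u]=0$ is in $W^{2,s}_\loc(\Omega)$, and $\|u\|_{W^{2,s}(\Omega')}\le C(\|u\|_{L^\infty}+\|h\|_{L^s})$.
\item\label{S6} \emph{[Aleksandrov and Krylov--Safonov estimates]} Let $w\in W^{2,p}_\loc(\Omega)\cap C(\overline\Omega)$ and $0\le h\in L^p(\Omega)$. If $\cP^-(D^2w)-\Gamma|\nabla w|\le h$ a.e., then $w\le\max_{\partial\Omega}w+C\|h\|_{L^p}$. If also $\cP^+(D^2w)+\Gamma|\nabla w|\ge-h$ a.e., then a H\"older norm of $w$ on $\Omega'$ is at most $C(\|w\|_{L^\infty}+\|h\|_{L^p})$. If moreover $w\ge0$, then $\sup_{\Omega'}w\le C(\inf_{\Omega'}w+\|h\|_{L^p})$. The constants and the H\"older exponent do not depend on $w$ or $h$.
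\item\label{S7} \emph{[Strong maximum principle]} A viscosity solution of $\cP^-(D^2z)-\Gamma|\nabla z|\le0$ that attains its maximum in $\Omega$ is constant.
\end{enumerate}
\end{theorem}

For \ref{S1}--\ref{S3} see \cite[\S\S2--3]{CCKS}, and see \cite[\S1]{Sw} for the passage from pointwise to viscosity inequalities in \ref{S2}. Statement \ref{S4} is in \cite{CKLS}, \ref{S6} in \cite[Chapter 9]{GT}, and \ref{S7} in \cite{BD}. Statement \ref{S5} is Caffarelli's estimate \cite{Ca} in the form given in \cite{Sw,Wi}. Indeed, by \ref{S2}, $u$ is a viscosity solution of $G_0[u]+\tilde b\cdot\nabla u=\tilde h$ for some measurable $\tilde b,\tilde h$ with $|\tilde b|\le\Gamma$ and $|\tilde h|\le h$.

\subsection{Tools from real and functional analysis}\label{sec:tools}

We use four classical results.

\emph{Gehring's lemma} \cite[Chapter V]{Gi}. Let $0\le w\in L^{p'}(\Omega)$ satisfy
\[
\|w\|_{L^{p'}(B_r(y))}\le Cr^{-m/p}\|w\|_{L^1(B_{4r}(y))}\quad\text{whenever }B_{4r}(y)\subset\Omega .
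\]
Then $\|w\|_{L^q(\Omega')}\le C'\|w\|_{L^{p'}(\Omega)}$ for $\Omega'\Subset\Omega$, where $q>p'$ depends only on $C,m,p$, and $C'$ does not depend on $w$.

\emph{The Daniell--Stone theorem} \cite[\S7.8]{Bo}. Let $\Pi$ be a positive linear functional on a vector lattice of functions containing the constants. If $\Pi(1)=1$ and $\Pi(\ell_j)\to0$ whenever $\ell_j\downarrow0$ pointwise, then $\Pi$ is integration against a probability measure on the $\sigma$-algebra generated by the lattice.

\emph{The Hartman--Stampacchia lemma} \cite{HS}. If $S\subset\R^n$ is nonempty, compact and convex and $F:S\to\R^n$ is continuous, then some $t\in S$ satisfies $F(t)\cdot(t'-t)\ge0$ for all $t'\in S$.

\emph{Klee's theorem} \cite{Kl,LS}. A noncompact convex subset of a normed space has a continuous self-map without fixed points.

\section{Preliminary results}\label{sec:prelim}

We assume (H1) and (H2) throughout this section. For a real Carath\'eodory function $\ell$ and $k\in\R$, set
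\[
\bar\ell(x)=\max_{\alpha\in A}|\ell(x,\alpha)|,\qquad\|\ell\|_{(k)}=\|V^{-k}\bar\ell\|_{L^p(\R^m)}.
\]
Let $\cC$ be the vector lattice of those $\ell$ for which $\|\ell\|_{(k)}<\infty$ for some $k$. It contains all Carath\'eodory functions of polynomial growth. We also put
\[
\cE^\pm[\varphi]=\cP^\pm(D^2\varphi)\pm K_bV^\theta|\nabla\varphi|,\qquad H^0[\varphi]=\min_{\alpha\in A}\{-\cL_\alpha\varphi\}.
\]
Then $\cE^-[\varphi]\le-\cL_\alpha\varphi\le\cE^+[\varphi]$, and $\cE^-$ is superadditive and positively homogeneous. Finally, $\eta_n$ denotes a smooth concave function on $\R$ with $\eta_n'=1$ on $(-\infty,n-1]$ and $\eta_n=0$ on $[n,\infty)$. For $z\in W^{2,p}_\loc$ we have $\nabla z\in L^{2p}_\loc$. Hence $\eta_n(z)\in W^{2,p}_\loc$, and by concavity
\begin{equation}\label{eq:chain}
-\cL_\alpha\eta_n(z)\ge\eta_n'(z)\,(-\cL_\alpha z).
\end{equation}

\subsection{Barriers}

For $k>0$, a direct computation gives $\cL_\alpha V^k\le kV^{k-2}(C-\gamma_2|x|^\chi)$, with $C$ depending on $k$. So there are $\varepsilon_k,C_k>0$ with
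\begin{equation}\label{eq:lyap}
H^0[V^k]\ge\varepsilon_kV^{k-2+\chi}-C_k .
\end{equation}

\begin{lemma}\label{lem:liou}
Let $z$ have polynomial growth and satisfy $H^0[z]\le t$ in $\R^m$ in the viscosity sense, where $t\in\R$. Then $t\ge0$. If $t=0$, then $z$ is constant.
\end{lemma}

\begin{proof}
Take $k\ge2$ with $z=o(V^k)$. For $\delta>0$, the function $z-\delta V^k$ has a maximum point $x_\delta$, and \eqref{eq:lyap} gives $\delta(\varepsilon_kV(x_\delta)^{k-2+\chi}-C_k)\le t$. Letting $\delta\to0$ we get $t\ge0$. If $t=0$, all the $x_\delta$ lie in one ball $\overline B_R$. Then $z-\delta V^k\le\max_{\overline B_R}z$ for every $\delta$, so $z$ has a global maximum. Now apply \ref{S7}.
\end{proof}

Costs in $\cC$ need not be locally bounded, so we need a second kind of barrier. Call a ball $B_r(y)$ \emph{small} if $r\le1$ and $K_bV^\theta\le1/r$ on $B_{4r}(y)$. Put $N=(m+1)\theta$.

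\begin{lemma}\label{lem:bar}
Let $h\ge0$ be a Borel function on $\R^m$.
\begin{enumerate}[label=(\roman*)]
\item If $h\in L^p$ vanishes outside $B_r(y)$, there is $\phi\in W^{2,p}(\R^m)$, supported in $B_{3r}(y)$, such that $0\le\phi\le Cr^{2-m/p}\|h\|_{L^p}$ and
\[
\cP^-(D^2\phi)-r^{-1}|\nabla\phi|\ge h-Cr^{-m/p}\|h\|_{L^p}\one_{B_{3r}(y)}\quad\text{a.e.}
\]
Here $C$ depends only on $m,p,\underline\Lambda,\overline\Lambda$.
\item If $\|h\|_{(k)}<\infty$ with $k\in\R$, there is $\Phi\in W^{2,p}_\loc(\R^m)$ such that
\[
0\le\Phi\le C\|h\|_{(k)}V^{k+N},\qquad\cE^-[\Phi]\ge h-C\|h\|_{(k)}V^{k+N}\quad\text{a.e.}
\]
Here $C$ may depend on $k$, but not on $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By scaling we may take $r=1$ and $y=0$. By \ref{S4} and \ref{S5}, the equation $\cP^-(D^2\psi)-|\nabla\psi|=h$ has a solution $\psi\in W^{2,p}_\loc(B_4)\cap C(\overline B_4)$ with zero boundary values. By \ref{S6}, $0\le\psi\le C\|h\|_{L^p}$. Since $h=0$ outside $B_1$, \ref{S5} with $s=2p>m$ gives $|\nabla\psi|\le C\|h\|_{L^p}$ on $B_3\setminus B_2$. Take $\phi=\zeta\psi$, where $\zeta\in C_c^\infty(B_3)$, $0\le\zeta\le1$, and $\zeta=1$ on $B_2$.

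(ii) Divide each cube $z+[0,1)^m$, $z\in\mathbb Z^m$, into at most $CV(z)^{m\theta}$ equal cubes $Q$, each contained in a concentric small ball whose radius satisfies $r^{-1}\le CV(z)^\theta$. Let $\Phi$ be the sum of the functions given by (i) for the $h\one_Q$. At a point $x$, at most $CV(x)^{m\theta}$ terms contribute. Since $m/p\le1$, each of them satisfies
\[
r^{2-m/p}\|h\one_Q\|_{L^p}\le r^{-m/p}\|h\one_Q\|_{L^p}\le CV(x)^{\theta+k}\|h\|_{(k)}.
\]
Both bounds follow, the second by superadditivity of $\cE^-$.
\end{proof}

\subsection{The primal problem}

For $\ell\in\cC$, the primal problem is
\begin{equation}\label{eq:P}\tag{$\mathfrak P_\ell$}
\min_{\pi\in\cK}\ \langle\ell,\pi\rangle .
\end{equation}
We give the convex set $\cK$ the topology of narrow convergence. It will be shown to be nonempty in Proposition \ref{prop:dual}.

\begin{lemma}\label{lem:K}
The following hold, with constants independent of $\pi\in\cK$.
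\begin{enumerate}[label=(\roman*)]
\item For every $k$ we have $\int V^kd\mu\le C(k)$. Moreover $\int\cL_\alpha V\,d\pi=0$.
\item The marginal $\mu$ has a density, and for every small ball
\begin{equation}\label{eq:RH}
\|\mu\|_{L^{p'}(B_r(y))}\le Cr^{-m/p}\mu(B_{4r}(y)).
\end{equation}
The set $\cQ$ is bounded in $L^q_\loc$ for some $q>p'$, and $\|V^k\mu\|_{L^{p'}}\le C(k)$ for every $k$. In particular $\cQ\subset\cD$ and
\begin{equation}\label{eq:pair}
\langle|\ell|,\pi\rangle\le C(k)\|\ell\|_{(k)}.
\end{equation}
\item $\int\cL_\alpha\varphi\,d\pi=0$ for all compactly supported $\varphi\in W^{2,p}(\R^m)$.
\item $\cK$ is compact, and $\pi\mapsto\langle\ell,\pi\rangle$ is continuous on $\cK$ for each $\ell\in\cC$. If $\pi_n\to\pi$ in $\cK$, then $\mu_n\to\mu$ weakly in $L^1_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $k\ge2$, test with $\eta_n(V^k)\in C_c^\infty$. By \eqref{eq:chain} and \eqref{eq:lyap},
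\[
\varepsilon_k\int\eta_n'(V^k)V^{k-2+\chi}d\mu\le C_k .
\]
Fatou's lemma gives the moment bounds. Next test with $\zeta(x/R)V(x)$, where $\zeta\in C_c^\infty$ equals $1$ near $0$, and let $R\to\infty$ by dominated convergence.

(ii) Let $B_r(y)$ be small and $0\le h\in C_c(B_r(y))$, and take $\phi$ from Lemma \ref{lem:bar}(i). The operator in that lemma is concave and independent of $x$. So for small $\epsilon$ the mollifications satisfy, at every point and for every $\alpha$,
\[
-\cL_\alpha\phi_\epsilon\ge\cP^-(D^2\phi_\epsilon)-r^{-1}|\nabla\phi_\epsilon|\ge h_\epsilon-Cr^{-m/p}\|h\|_{L^p}\one_{B_{4r}(y)} .
\]
Integrating against $\pi$ and letting $\epsilon\to0$ gives $\int h\,d\mu\le Cr^{-m/p}\|h\|_{L^p}\,\mu(B_{4r}(y))$. This proves absolute continuity and \eqref{eq:RH}. Gehring's lemma, applied in small balls, gives the $L^q_\loc$ bound. Summing \eqref{eq:RH} over the cubes used for Lemma \ref{lem:bar}(ii) and using (i), we find
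\[
\|\mu\|_{L^{p'}(z+[0,1)^m)}\le C(j)V(z)^{N-j}\qquad\text{for every }j.
\]
This gives the weighted bounds, and \eqref{eq:pair} follows by H\"older's inequality.

(iii) Mollify $\varphi$ and use \eqref{eq:pair}.

(iv) By (i), $\cK$ is tight. Let $\pi_n\in\cK$ converge narrowly to $\pi$. The bounds on $\|V^k\mu_n\|_{L^{p'}}$ pass to the limit, so \eqref{eq:pair} holds for $\pi$ too. A Carath\'eodory function is a measurable map from $\R^m$ to the separable Banach space $C(A)$. Hence any $\ell$ with $\|\ell\|_{(k)}<\infty$ is a limit in this norm of functions in $C_c(\R^m\times A)$. By \eqref{eq:pair}, $\langle\ell,\pi_n\rangle\to\langle\ell,\pi\rangle$. The choice $\ell=\cL_\alpha\varphi$ shows that $\pi\in\cK$. The choice $\ell=V^dh$, with $h$ bounded and Borel, gives the last assertion.
\end{proof}

By the moment bounds, convergence in $L^1$ and in $L^1_d$ are the same on $\cQ$.

\subsection{A continuity property}

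If $f$ satisfies (H3), then $f(\mu)\in\cC$ for every $\mu\in\cD$.

\begin{lemma}\label{lem:cont}
Let $f$ satisfy (H3), and let $\pi_n\to\pi$ and $\pi_n'\to\pi'$ in $\cK$. Suppose either that $f$ is weakly continuous, or that $f$ is strongly continuous and $\mu_n\to\mu$ in $L^1$. Then $\langle f(\mu_n),\pi_n'\rangle\to\langle f(\mu),\pi'\rangle$.
\end{lemma}

\begin{proof}
Let $\ell_n=f(\mu_n)-f(\mu)$ and $k=d+m+1$. Then $\bar\ell_n\to0$ in measure on balls, and
\[
(V^{-k}\bar\ell_n)^p\le CV^{-(m+1)p}\big(1+\mu_n^{p'}+\mu^{p'}\big).
\]
By Lemma \ref{lem:K}(ii), the right-hand side is equi-integrable on balls and has uniformly small tails. Vitali's theorem gives $\|\ell_n\|_{(k)}\to0$. We conclude by \eqref{eq:pair} and Lemma \ref{lem:K}(iv).
\end{proof}

\subsection{The ergodic HJB equation}

Fix $\ell\in\cC$ and write
\[
H[\varphi]=\min_{\alpha\in A}\{-\cL_\alpha\varphi+\ell(\cdot,\alpha)\}.
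\]
This operator is admissible on every ball.

\begin{proposition}\label{prop:hjb}
There are $c\in\R$ and a locally H\"older continuous viscosity solution $u$ of $H[u]=c$ in $\R^m$, of polynomial growth, with the following property. Along a sequence of integers $n\to\infty$, there are constants $c_n\to c$ and functions $w_n\in W^{2,p}_\loc(B_n)\cap C(\overline B_n)$ such that $w_n=0$ on $\partial B_n$, $w_n\to u$ locally uniformly, and
\begin{equation}\label{eq:wn}
\cE^-[w_n]-\bar\ell\le c_n\le H[w_n]\quad\text{a.e. in }B_n .
\end{equation}
Suppose in addition that $\bar\ell\le CV^d+h$ a.e., with $h\geq 0$ and $\|h\|_{(-N)}<\infty$. Then for any $\kappa>0$ with $\kappa\ge d+2-\chi$, one can take $|u|\le C'V^\kappa$.
\end{proposition}

\begin{proof}
\textit{Step 1. (A barrier)} Lemma \ref{lem:bar}(ii) provides $j\ge1$ and a function $\Phi\ge0$ of polynomial growth with $\cE^-[\Phi]\ge\bar\ell-CV^j$. Under the additional hypothesis, we apply the lemma to $h$ with $k=-N$, and obtain a bounded $\Phi$ and $j=d$. Let $\kappa>0$ satisfy $\kappa\ge j+2-\chi$, and put $\Psi=\Phi+MV^\kappa$. By \eqref{eq:lyap}, for $M$ large there is $C_0\ge1$ such that
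\begin{equation}\label{eq:Psi}
H^0[\Psi]\ge\bar\ell+V-C_0\quad\text{a.e.}
\end{equation}
Also $\cE^-[\Psi]\ge-CV^j+M\cE^-[V^\kappa]$. So we can choose a continuous $\omega\ge1$ with $\cE^-[\Psi]+\omega\ge V$ a.e.

\textit{Step 2. (The cut-off equation)} Define
\[
H_n[\varphi]=\min\{H[\varphi],\ \cE^-[\varphi]+n\omega\}.
\]
On each ball these operators are admissible with a constant independent of $n$. They satisfy
\begin{equation}\label{eq:sand}
\cE^-[\varphi]-\bar\ell\le H_n[\varphi]\le\cE^-[\varphi]+n\omega,
\end{equation}
and by Step 1
\begin{equation}\label{eq:two}
H_n[\Psi]\ge V-C_0,\qquad H_n[-\Psi]\le C_0-V .
\end{equation}
For $t\in\R$, \ref{S4} gives a viscosity solution $w^t$ of $H_n[w^t]=t$ in $B_n$ with zero boundary values. By \eqref{eq:sand} and \ref{S5} with $G_0=\cP^-$, it lies in $W^{2,p}_\loc(B_n)$. We have $\cE^-[w^t-w^s]\le t-s$ a.e. Hence, by \ref{S6}, $w^t$ is unique and $t\mapsto w^t(0)$ is continuous.

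\textit{Step 3. (The choice of the constant)} Put $R=2C_0$, and take $n>2R$ so large that $\Psi(0)<\min_{\partial B_n}\Psi$. If $w^t(0)\le0$, then $w^t+\Psi$ attains its minimum over $\overline B_n$ at an interior point $x_0$, and \eqref{eq:two} gives $t\le C_0-V(x_0)$. If $w^t(0)\ge0$, then $w^t-\Psi$ attains its maximum at an interior point $x_1$, and $t\ge V(x_1)-C_0$.

Since $V\ge1$, it follows that $w^{-C_0}(0)<0<w^{C_0}(0)$. So there is $c_n\in(-C_0,C_0)$ for which $w_n:=w^{c_n}$ vanishes at $0$. For $t=c_n$ both cases apply, and they show that $x_0,x_1\in B_R$. As $\Psi\ge0$,
\begin{equation}\label{eq:trap}
\min_{\overline B_R}w_n-\Psi\le w_n\le\max_{\overline B_R}w_n+\Psi\quad\text{in }B_n .
\end{equation}

\textit{Step 4. (Passage to the limit)} Inequalities \eqref{eq:wn} follow from \eqref{eq:sand} and $H_n\le H$. Since $H\le\cE^++\bar\ell$, the function $w_n$ satisfies both inequalities of \ref{S6} on each fixed ball, with right-hand side $\bar\ell+C_0$. By \eqref{eq:trap}, the function
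\[
w_n-\min_{\overline B_R}w_n+\max_{\overline B_{2R}}\Psi
\]
is nonnegative in $B_{2R}$, and its infimum on $B_R$ is $\max_{\overline B_{2R}}\Psi$. The Harnack inequality in \ref{S6} therefore bounds the oscillation of $w_n$ on $B_R$, uniformly in $n$. With $w_n(0)=0$ and \eqref{eq:trap}, we obtain $|w_n|\le\Psi+C$.

By the H\"older estimate, along a subsequence $c_n\to c$ and $w_n\to u$ locally uniformly, where $u$ is locally H\"older continuous and $|u|\le\Psi+C$. For a ball $B$ and $\varphi\in W^{2,p}(B)$, dominated convergence gives $H_n[\varphi]\to H[\varphi]$ in $L^p(B)$. So $H[u]=c$ by \ref{S3}.
\end{proof}

Unlike $u$, the functions $w_n$ can be integrated against occupation measures. By \eqref{eq:wn}, the \emph{slack}
\[
e_n(x,\alpha)=-\cL_\alpha w_n(x)+\ell(x,\alpha)-c_n
\]
is nonnegative for a.e.\ $x\in B_n$ and all $\alpha$.

\begin{lemma}\label{lem:slack}
For every $\pi\in\cK$ and every ball $B$,
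\[
0\le\limsup_n\int_{B\times A}e_n\,d\pi\le\langle\ell,\pi\rangle-c .
\]
\end{lemma}

\begin{proof}
The function $z_n=w_n+V$ exceeds $n$ near $\partial B_n$. So $\eta_n(z_n)$, extended by zero, is a compactly supported element of $W^{2,p}(\R^m)$. Put $\zeta_n=\eta_n'(z_n)\one_{B_n}$. Lemma \ref{lem:K}(iii) and \eqref{eq:chain} give $\int\zeta_n(-\cL_\alpha z_n)\,d\pi\le0$, that is,
\[
\int\zeta_ne_n\,d\pi\le\int\zeta_n\,(\ell+\cL_\alpha V-c_n)\,d\pi .
\]
We have $0\le\zeta_n\le1$, and $\zeta_n=1$ on any given ball for large $n$. Thus the left-hand side is eventually at least $\int_{B\times A}e_n\,d\pi$. The right-hand side tends to $\langle\ell,\pi\rangle-c$, by dominated convergence and Lemma \ref{lem:K}(i).
\end{proof}

\subsection{The dual problem}

Let $\mathcal X$ be the space of functions in $W^{2,p}_\loc(\R^m)$ with polynomial growth. The dual problem is
\begin{equation}\label{eq:D}\tag{$\mathfrak D_\ell$}
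\fd(\ell)=\sup\{t\in\R:\ H[\varphi]\ge t\text{ a.e. for some }\varphi\in\mathcal X\}.
\end{equation}

\begin{proposition}\label{prop:dual}
Let $\ell\in\cC$, and let $(c,u)$ be as in Proposition \ref{prop:hjb}.
\begin{enumerate}[label=(\roman*)]
\item If $v$ has polynomial growth and $H[v]\le t$ in the viscosity sense, then $t\ge c$. If $t=c$, then $v-u$ is constant.
\item $\cK$ is nonempty, and $c=\fd(\ell)=\min_{\pi\in\cK}\langle\ell,\pi\rangle$.
\item Every $\mu\in\cQ$ is positive a.e.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $w\in W^{2,p}_\loc$. Testing with $w+\varphi$ and using $H[w+\varphi]\ge H[w]+H^0[\varphi]$, we see that
\begin{equation}\label{eq:diff}
H[v]\le t\ \text{ and }\ H[w]\ge t'\text{ a.e.}\quad\Longrightarrow\quad H^0[v-w]\le t-t',
\end{equation}
where the first and last inequalities are in the viscosity sense.

(i) Apply \eqref{eq:diff} with $w=w_n$ and $t'=c_n$. By \ref{S3}, $H^0[v-u]\le t-c$ in $\R^m$. Now use Lemma \ref{lem:liou}.

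(ii) If $\varphi\in\mathcal X$ and $H[\varphi]\ge t$ a.e., then $H^0[u-\varphi]\le c-t$ by \eqref{eq:diff}, so $t\le c$. Hence $\fd(\ell)\le c$. For a lower bound, let $k\ge0$ with $\|\ell\|_{(k)}<\infty$, and take $\Phi$ from Lemma \ref{lem:bar}(ii) with $h=\bar\ell$. The function $\varphi=\Phi+M\|\ell\|_{(k)}V^{k+N+2}$, with $M$ large and independent of $\ell$, shows by \eqref{eq:lyap} that
\begin{equation}\label{eq:low}
\fd(\ell)\ge-C(k)\|\ell\|_{(k)}.
\end{equation}
These bounds hold for every element of $\cC$, so $\fd$ is finite on $\cC$. By its definition it is superadditive and positively homogeneous. The Hahn--Banach theorem gives a linear functional $\Pi\ge\fd$ on $\cC$ with $\Pi(\ell)=\fd(\ell)$ for our fixed $\ell$.

The choice $\varphi=0$ gives $\fd(\ell')\ge\inf\ell'$ for all $\ell'\in\cC$. So $\Pi$ is positive and $\Pi(1)=1$. For $\varphi\in C_c^\infty$, the choice $\pm\varphi$ gives $\fd(\pm\cL_\alpha\varphi)\ge0$, so $\Pi(\cL_\alpha\varphi)=0$. If $\ell_j\downarrow0$ pointwise in $\cC$, then $\bar\ell_j\downarrow0$ pointwise by Dini's theorem. For large $k$, \eqref{eq:low} and dominated convergence give
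\[
0\le\Pi(\ell_j)\le-\fd(-\ell_j)\le C(k)\|\ell_j\|_{(k)}\to0 .
\]
The lattice $\cC$ generates the Borel $\sigma$-algebra. By the Daniell--Stone theorem, $\Pi=\langle\cdot,\pi\rangle$ for a probability measure $\pi$, and $\pi\in\cK$. So $\langle\ell,\pi\rangle=\fd(\ell)\le c$. On the other hand, Lemma \ref{lem:slack} gives $c\le\langle\ell,\pi'\rangle$ for all $\pi'\in\cK$.

(iii) Let $E$ be a Borel set with $\mu(E)=0$, and take $\ell=\one_E$. By (ii), $c=0$, so $H^0[u]+\one_E=0$. In particular $H^0[u]\le0$, and $u$ is constant by Lemma \ref{lem:liou}. Then $\one_E=0$ a.e.\ by \ref{S1}.
\end{proof}

\begin{remark}\label{rem:frozen}
For any feedback $\nu$, the coefficients of $\cL_\nu$ satisfy (H1) and (H2) with a one-point action set. Proposition \ref{prop:dual} therefore applies to $\cL_\nu$. In particular, there is at least one $\mu$ with $\mu\otimes\nu\in\cK$.
\end{remark}

\subsection{A compactness property}\label{sec:compact}

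By Lemma \ref{lem:K}, the convex set $\cQ$ is weakly compact in $L^1$, hence closed. We now decide when it is strongly compact.

\begin{proposition}\label{prop:comp}
The set $\cQ$ is compact in $L^1(\R^m)$ if and only if $a(x,\cdot)$ is constant for a.e.\ $x$.
\end{proposition}

\begin{proof}
\textit{Step 1. (Uncontrolled diffusion)} Write $a=a(x)$, and let $\pi_n\to\pi$ in $\cK$. We show that a subsequence of $\mu_n$ converges to $\mu$ in $L^1$. Put $s_n=\operatorname{sign}(\mu_n-\mu)$. Along a subsequence, $s_n\to s$ weakly-$*$ in $L^\infty$ and $|\mu_n-\mu|\to\sigma$ weakly in $L^{p'}$. Let $h_n=s_n-s$. Since $|\mu_n-\mu|=h_n\mu_n-h_n\mu+s(\mu_n-\mu)$, we have
\begin{equation}\label{eq:sig}
\int\zeta h_n\mu_n\,dx\to\int\zeta\sigma\,dx\qquad\text{for all }\zeta\in C_c^\infty .
\end{equation}

Let $B=B_r(y)$ be small. Let $\psi_n\in W^{2,2p}(B)$ solve the constant coefficient equation $\tr(a(y)D^2\psi_n)=h_n$ in $B$, with zero boundary values. The Calder\'on--Zygmund estimate \cite[Chapter 9]{GT} and scaling give $\|D^2\psi_n\|_{L^{2p}(B)}\le C|B|^{1/(2p)}$, with $C$ independent of $n$ and $r$. Also $\psi_n\to0$ weakly in $W^{2,2p}(B)$, hence strongly in $C^1(\overline B)$.

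Take $\zeta\in C_c^\infty(B)$ with $0\le\zeta\le1$, and test $\pi_n$ with $\zeta\psi_n$. This gives $\int\zeta\tr(aD^2\psi_n)\mu_n\,dx\to0$. By H\"older's inequality,
\[
\int\zeta h_n\mu_n\,dx\le C\|a-a(y)\|_{L^{2p}(B)}\,|B|^{1/(2p)}\,\|\mu_n\|_{L^{p'}(B)}+o(1).
\]
Use \eqref{eq:RH} and \eqref{eq:sig}, let $n\to\infty$, and then let $\zeta\uparrow\one_B$. We obtain
\[
\frac1{|B|}\int_B\sigma\,dx\le C\Big(\frac1{|B|}\int_B|a-a(y)|^{2p}dx\Big)^{1/(2p)}\frac{\mu(B_{4r}(y))}{|B|}.
\]
At a common Lebesgue point $y$ of $\sigma$, $\mu$ and the bounded function $a$, letting $r\to0$ gives $\sigma(y)=0$. So $\mu_n\to\mu$ in $L^1_\loc$, and in $L^1$ by tightness.

\textit{Step 2. (The converse)} Suppose that $\cQ$ is compact. Fix $\alpha_1,\alpha_2\in A$ and $\xi\in\R^m\setminus\{0\}$, and put $a_i(x)=\xi\cdot a(x,\alpha_i)\xi$ and $S_n(x)=\sin(n\xi\cdot x)$. Let $\nu^n$ be the pure feedback that uses $\alpha_1$ where $S_n>0$ and $\alpha_2$ elsewhere. By Remark \ref{rem:frozen} there are $\mu_n$ with $\mu_n\otimes\nu^n\in\cK$. Along a subsequence, $\mu_n\to\mu\in\cQ$ in $L^1$. Testing with $n^{-2}\zeta S_n$, where $\zeta\in C_c^\infty$, we get
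\[
\int\zeta\,(a_1S_n^+-a_2S_n^-)\,\mu_n\,dx=O(1/n).
\]
The positive and negative parts $S_n^\pm$ converge weakly-$*$ to the same positive constant. Hence $(a_1-a_2)\mu=0$ a.e., and $a_1=a_2$ a.e.\ by Proposition \ref{prop:dual}(iii). Let $(\alpha_1,\alpha_2,\xi)$ run through a countable dense set and use continuity in $\alpha$.
\end{proof}

\section{Main result: the ergodic MFG system}\label{sec:main}

\subsection*{The PDE problem}

\begin{definition}\label{def:sol}
Let $c\in\R$, let $u$ be continuous with polynomial growth, let $\mu\in\cD$, and let $\nu$ be a feedback. The quadruple $(c,u,\mu,\nu)$ is a \emph{solution} of \eqref{eq:mfg} if
\begin{itemize}
\item $u$ solves the HJB equation in the viscosity sense, and hence a.e.\ by \ref{S2};
\item $\mu\otimes\nu\in\cK$;
\item the second line of \eqref{eq:mfg} holds for a.e.\ $x$, with the pointwise derivatives of $u$.
\end{itemize}
An \emph{equilibrium} is a measure $\pi\in\cK$ such that $\langle f(\mu),\pi\rangle\le\langle f(\mu),\pi'\rangle$ for all $\pi'\in\cK$, where $\mu$ is the marginal of $\pi$.
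\end{definition}

The last condition is the Nash property in terms of occupation measures: no stationary behaviour does better against the population $\mu$.

\subsection*{The optimality conditions}

The next result is the complementary slackness condition for \eqref{eq:P} and \eqref{eq:D}. It needs no integrability of $D^2u$.

\begin{proposition}\label{prop:opt}
Assume (H1) and (H2). Let $\ell\in\cC$, let $(c,u)$ be as in Proposition \ref{prop:hjb}, and let $\pi=\mu\otimes\nu$ solve \eqref{eq:P}. Then for a.e.\ $x$, the measure $\nu_x$ is carried by $\argmin_\alpha\{-\cL_\alpha u(x)+\ell(x,\alpha)\}$.
\end{proposition}

\begin{proof}
Put
\[
G[\varphi]=-\cL_\nu\varphi+\int_A\ell(x,\alpha)\,\nu_x(d\alpha),\qquad E_n(x)=\int_Ae_n(x,\alpha)\,\nu_x(d\alpha)\ge0 .
\]
Then $G[w_n]-E_n=c_n$ a.e.\ in $B_n$. By Proposition \ref{prop:dual}(ii), $\langle\ell,\pi\rangle=c$. So Lemma \ref{lem:slack} gives $\int_BE_n\mu\,dx\to0$ for every ball $B$. As $\mu>0$ a.e., we may pass to a subsequence along which $E_n\to0$ a.e.

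This convergence is too weak for \ref{S3}, so we change the operator where $E_n$ is large:
\[
G_n[\varphi]=
\begin{cases}
G[\varphi]-E_n&\text{on }\{E_n\le1\},\\
\cE^-[\varphi]-\bar\ell&\text{on }\{E_n>1\}.
\end{cases}
\]
On a fixed ball $B$, these operators are admissible with a constant independent of $n$. By the first inequality in \eqref{eq:wn}, $G_n[w_n]\le c_n$ a.e., hence also in the viscosity sense. For $\varphi\in W^{2,p}(B)$, we have $G_n[\varphi]\to G[\varphi]$ a.e.\ and
\[
|G_n[\varphi]-G[\varphi]|\le1+2\bar\ell+C(|\nabla\varphi|+|D^2\varphi|)\in L^p(B).
\]
Now \ref{S3} gives $G[u]\le c$ in the viscosity sense. By \ref{S2}, $G[u]\le c=H[u]$ a.e. Thus the $\nu_x$-average of $\alpha\mapsto-\cL_\alpha u(x)+\ell(x,\alpha)$ does not exceed its minimum, which is the claim.
\end{proof}

\subsection{Existence and uniqueness}

\begin{theorem}\label{thm:main}
Assume (H1)--(H3). Let $\mu\in\cD$, let $\nu$ be a feedback, and put $\pi=\mu\otimes\nu$. The following are equivalent.
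\begin{enumerate}[label=(\Roman*)]
\item $\pi$ is an equilibrium.
\item There is a solution $(c,u,\mu,\nu)$ of \eqref{eq:mfg} such that
\begin{enumerate}[label=(\alph*)]
\item $c=\langle f(\mu),\pi\rangle$;
\item $c$ is the least constant for which the HJB equation, with this $\mu$, has a viscosity solution of polynomial growth.
\end{enumerate}
\end{enumerate}
Moreover, the following hold.
\begin{enumerate}[label=(\arabic*)]
\item In this situation $\mu$ is positive a.e., has moments of all orders, and lies in $L^q_\loc$ for some $q>p'$. The function $u$ is locally H\"older continuous, and $|u|\le C_\kappa V^\kappa$ for every $\kappa>0$ with $\kappa\ge d+2-\chi$. Given $c$ and $\mu$, it is the only viscosity solution of polynomial growth, up to an additive constant.
\item If (H4) holds, an equilibrium exists.
\item If $f=f_0(x,\alpha)+g(x,\mu)$, where both terms satisfy (H3) and $g$ is strictly monotone, then all solutions as in (II) have the same $c$, the same $\mu$, and the same $u$ up to an additive constant.
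\end{enumerate}
\end{theorem}

For more regular data the solution improves.

\begin{corollary}\label{cor:reg}
Assume (H1)--(H3), and let $(c,u,\mu,\nu)$ be a solution of \eqref{eq:mfg}.
\begin{enumerate}[label=(\roman*)]
\item If $a$ is continuous on $\R^m\times A$, then (a) and (b) hold automatically, so $\mu\otimes\nu$ is an equilibrium. Moreover $u\in W^{2,p}_\loc$. If $f(\mu)$ is also locally bounded, then $u\in W^{2,s}_\loc$ for all $s<\infty$.
\item If $a=a(x)\in W^{1,s}_\loc$ with $m<s<\infty$, then $\mu\in W^{1,s}_\loc$.
\item Suppose that (a) and (b) hold, and that for a.e.\ $x$ the set
\[
\{(a(x,\alpha),b(x,\alpha),t):\ \alpha\in A,\ t\ge f(x,\alpha,\mu)\}
\]
is convex. Then $\nu$ can be replaced by a pure feedback.
\end{enumerate}
\end{corollary}

The next theorem explains why (H4) has two cases.

\begin{theorem}\label{thm:dich}
Assume (H1) and (H2). The following are equivalent.
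\begin{enumerate}[label=(\roman*)]
\item $a(x,\cdot)$ is constant for a.e.\ $x$.
\item $\cQ$ is compact in total variation.
\item Every strongly continuous $f$ satisfying (H3) has an equilibrium.
\end{enumerate}
If these fail, there is a cost $f=f(x,\mu)$ without equilibrium such that $|f|\le1$, $f(\mu)\in C_c^\infty(\R^m)$, and $\mu\mapsto f(\mu)$ is continuous from total variation to the supremum norm.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Step 1. (The equivalence)} Both statements include $\pi\in\cK$, so we assume this. Let $\ell=f(\mu)\in\cC$, and let $(c_\circ,u_\circ)$ be given by Proposition \ref{prop:hjb}. By Proposition \ref{prop:dual}, $c_\circ$ is both the value of \eqref{eq:P} and the least constant described in (b). If (I) holds, Proposition \ref{prop:opt} shows that $(c_\circ,u_\circ,\mu,\nu)$ is a solution, and it satisfies (a) and (b). If (II) holds, then $\langle\ell,\pi\rangle=c=c_\circ$, so $\pi$ solves \eqref{eq:P}. This is (I).

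\textit{Step 2. (Properties of the solution)} The assertions on $\mu$ are in Lemma \ref{lem:K} and Proposition \ref{prop:dual}(iii). Uniqueness of $u$ is Proposition \ref{prop:dual}(i). By (H3), $\bar\ell\le CV^d+h$ with $h=CV^d\mu^{1/(p-1)}$, and
\[
\|h\|_{(-N)}^p=C^p\int V^{(N+d)p}\mu^{p'}dx<\infty
\]
by Lemma \ref{lem:K}(ii). Proposition \ref{prop:hjb} then gives the regularity and growth of $u$.

\textit{Step 3. (Existence)} In case (H4)(a), put $f_0=f$ and $g=0$. In that case, by Proposition \ref{prop:comp}, convergence in $\cK$ implies convergence of the marginals in $L^1$. So in both cases Lemma \ref{lem:cont} shows that
\begin{equation}\label{eq:f0}
(\pi,\pi')\mapsto\langle f_0(\mu),\pi'\rangle\quad\text{is continuous on }\cK\times\cK .
\end{equation}

\textit{Step 3.1. (A finite-dimensional problem)} Let $\varrho(\pi,\pi')$ be the sum of $\|\mu-\mu'\|_{L^1}$ and a metric for narrow convergence. The space $(\cK,\varrho)$ is separable, being a subspace of a product of separable metric spaces. Take a dense sequence $(\pi^i)$, and let $\cK_n$ be the convex hull of $\pi^1,\dots,\pi^n$. For $t$ in the unit simplex of $\R^n$, put $F_i(t)=\langle f(\sum_jt_j\mu^j),\pi^i\rangle$. By Lemma \ref{lem:cont}, $F$ is continuous. The Hartman--Stampacchia lemma gives $\pi_n\in\cK_n$ with $\langle f(\mu_n),\pi'-\pi_n\rangle\ge0$ for all $\pi'\in\cK_n$. Since $g$ is monotone,
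\[
\langle f_0(\mu_n)+g(\mu'),\pi'-\pi_n\rangle\ge0\qquad\text{for all }\pi'\in\cK_n .
\]

\textit{Step 3.2. (The limit)} Along a subsequence, $\pi_n\to\pi$ in $\cK$. By \eqref{eq:f0} and Lemma \ref{lem:K}(iv),
\begin{equation}\label{eq:minty}
\langle f_0(\mu)+g(\mu'),\pi'-\pi\rangle\ge0
\end{equation}
for all $\pi'\in\bigcup_n\cK_n$. By Lemma \ref{lem:cont}, the left-hand side is $\varrho$-continuous in $\pi'$. So \eqref{eq:minty} holds for all $\pi'\in\cK$. Replace $\pi'$ by $\pi+t(\pi'-\pi)$, divide by $t$, and let $t\downarrow0$, using Lemma \ref{lem:cont} once more. This gives $\langle f(\mu),\pi'-\pi\rangle\ge0$ for all $\pi'\in\cK$. Hence $\pi$ is an equilibrium, and it has the form $\mu\otimes\nu$ by disintegration.

\textit{Step 4. (Uniqueness)} Let $\pi,\pi'$ be equilibria for a cost as in (3). When we add their defining inequalities, the terms in $f_0$ cancel and we get $\langle g(\mu)-g(\mu'),\mu-\mu'\rangle\le0$. So $\mu=\mu'$. Then $c$ is determined by (b), and $u$ by (1).
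\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
Let $\ell=f(\mu)$, $\pi=\mu\otimes\nu$ and $\ell_\nu(x)=\int_A\ell(x,\alpha)\,\nu_x(d\alpha)$.

(i) The regularity is \ref{S5} with $G_0(x,X)=\min_\alpha\{-\tr(a(x,\alpha)X)\}$. So $u\in\mathcal X$ and $c\le\fd(\ell)$. By Proposition \ref{prop:dual}, $c=\fd(\ell)$, which gives (b) and $c\le\langle\ell,\pi\rangle$. Next, $-\cL_\nu(-u)-\ell_\nu=-c$ a.e. Apply Proposition \ref{prop:dual}(ii) to the operator $\cL_\nu$ and the cost $-\ell_\nu$, as Remark \ref{rem:frozen} allows. This gives $-c\le-\langle\ell,\pi\rangle$, and (a) follows.

(ii) The operator $\cL_\nu$ has a nondegenerate diffusion matrix in $W^{1,s}_\loc$ and a locally bounded drift. For such operators, invariant densities lie in $W^{1,s}_\loc$ by \cite{BKR}.

(iii) The given set is closed and convex, so it contains the $\nu_x$-average of $(a,b,\ell)(x,\cdot)$. Filippov's selection theorem \cite[Chapter 18]{AB} gives a pure feedback $\tilde\nu$ with $\cL_{\tilde\nu}=\cL_\nu$ and $\ell_{\tilde\nu}\le\ell_\nu$ a.e. Then $\mu\otimes\tilde\nu$ is an equilibrium with the same marginal. Theorem \ref{thm:main} applies to it with the same $c$ and $u$.
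\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
Statements (i) and (ii) are equivalent by Proposition \ref{prop:comp}, and they imply (iii) by Theorem \ref{thm:main}. Suppose that $\cQ$ is not compact. Klee's theorem gives an $L^1$-continuous map $T:\cQ\to\cQ$ without fixed points. For each $\rho\in\cQ$ we can then choose $\phi_\rho\in C_c^\infty$ with $|\phi_\rho|\le1$, and an open neighbourhood $O_\rho$ of $\rho$ in $L^1$, such that
\[
\langle\phi_\rho,T\mu-\mu\rangle<0\qquad\text{for all }\mu\in O_\rho\cap\cQ .
\]
The sets $O_\rho$, together with $L^1\setminus\cQ$, form an open cover of $L^1$. Take a locally finite continuous partition of unity subordinate to it, and let $\lambda_\rho$ be the function attached to $O_\rho$. Put
\[
f(x,\mu)=\sum_{\rho\in\cQ}\lambda_\rho(\mu)\phi_\rho(x).
\]
This cost has the stated properties, and $\langle f(\mu),T\mu\rangle<\langle f(\mu),\mu\rangle$ for every $\mu\in\cQ$. So it has no equilibrium.
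\end{proof}

If $a$ is continuous, Corollary \ref{cor:reg}(i) shows that for this last cost the system \eqref{eq:mfg} has no solution at all in the sense of Definition \ref{def:sol}.

\subsection{Remarks and examples}\label{sec:ex}

\begin{example}[The exponent $1/(m-1)$]
Let $m\ge2$, let $A$ be a point, and take $0<\tau<1$ and
\[
a(x)=\tau I+(1-\tau)\frac{x\otimes x}{|x|^2}\quad(x\ne0),\qquad a(0)=I,\qquad b(x)=-x .
\]
On radial functions, $\cL=\partial_r^2+(\tau(m-1)/r-r)\partial_r$. Let $\mu\in\cQ$, and let $n(r)$ be the density of $|x|$ under $\mu$. Testing with radial functions that are constant near $0$ gives $n'=(\tau(m-1)/r-r)n$ in the sense of distributions on $(0,\infty)$. So the spherical mean of $\mu$ is a positive multiple of $r^{-(1-\tau)(m-1)}e^{-r^2/2}$. By Jensen's inequality,
\[
\int\mu^{1+s}dx=\infty\qquad\text{if }(1+s)(1-\tau)(m-1)\ge m .
\]
For any $s>1/(m-1)$, this condition holds when $\tau$ is small. The coupling $f=\mu(x)^s$ then has infinite cost under every invariant measure, and (II)(a) is impossible. Thus (H3) with $p=m$ gives the largest exponent that works for all ellipticity constants.
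\end{example}

\begin{remark}[The growth of $u$]
Let $\kappa=d+2-\chi>0$, let $A$ be a point, and take $a=I$, $b=-V^{\chi-2}x$ and $f=\cL V^\kappa$. Then $|f|\le CV^d$, $c=0$ and $u=V^\kappa$. So the exponent in Theorem \ref{thm:main}(1) cannot be lowered. It agrees with the exponent $d+1-\theta$ of \cite{K2} when $\chi=\theta+1$, which is the largest value of $\chi$ compatible with (H2).
\end{remark}

In the next two examples, $A=\{1,2\}$ and $\cL_\alpha=\alpha(\Delta-x\cdot\nabla)$. Write $\bar\alpha(x)=\int\alpha\,\nu_x(d\alpha)\in[1,2]$. The Ornstein--Uhlenbeck operator has a unique invariant probability measure. Hence $\mu\otimes\nu\in\cK$ if and only if $\bar\alpha\mu$ is a multiple of $e^{-|x|^2/2}$.

\begin{example}[Randomization and discontinuous densities]
Let $\tau$ equal $1$, $3/2$ and $2$ on $\{x_1<0\}$, $\{0\le x_1<1\}$ and $\{x_1\ge1\}$ respectively. Let $\mu_*\in\cQ$ be proportional to $e^{-|x|^2/2}/\tau$, and put
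\[
f(x,\mu)=\int\big(e^{-|x-y|^2}-1\big)\,(\mu-\mu_*)(dy).
\]
This cost is smooth in $x$. It is strictly monotone, because the Gaussian has a positive Fourier transform. Since $f(\mu_*)=0$, the density $\mu_*$ is the marginal of an equilibrium. By Theorem \ref{thm:main}(3) and Corollary \ref{cor:reg}(i), every solution of \eqref{eq:mfg} has $\mu=\mu_*$, and hence $\bar\alpha=\tau$ a.e. So the density has jumps, and no pure feedback gives a solution.

These data satisfy the assumptions of \cite{K2} as they are stated in the version cited. Conditions (A) and (C) there are immediate, the kernel being bounded and nonpositive. Condition (A*) holds because the generators, and also the invariant densities, differ by factors bounded above and below. Condition (B) holds because weak-$*$ convergence among $\{1,2\}$-valued functions implies local convergence in measure. Thus the pure feedback and the Sobolev density of \cite[Corollary 4.4]{K2} cannot be kept in general. The argument given there uses weak-$*$ compactness of the set of pure feedbacks, which fails here.
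\end{example}

\begin{example}[Why the measure is frozen in (I)]
Let $E=\{x_1>0\}$ and $f(x,\mu)=\one_E(x)-2\mu(E)$. As $\mu$ runs through $\cQ$, the number $\mu(E)$ fills $[1/3,2/3]$. Equilibria are characterized by $\mu(E)=1/3$. The functional minimized in \cite{K2} is $\langle f(\mu),\mu\rangle=-\mu(E)$, and its minimizers have $\mu(E)=2/3$. None of them is an equilibrium.
\end{example}

\begin{example}[Admissible couplings]
Let $k(x,y,\alpha)$ be bounded, Borel in $(x,y)$ and continuous in $\alpha$, and put $k_\mu(x,\alpha)=\int k(x,y,\alpha)\,\mu(dy)$. Weakly convergent sequences in $L^1$ are equi-integrable and tight. So $k_{\mu_n}(x,\alpha_n)\to k_\mu(x,\alpha)$ when $\mu_n\to\mu$ weakly and $\alpha_n\to\alpha$.

Let $F$ and $F_1$ be Borel in $x$ and continuous in their other variables, with the growth required by (H3). If the diffusion is not controlled, (H4)(a) holds for
\[
f(x,\alpha,\mu)=F\big(x,\alpha,\mu(x),k_\mu(x,\alpha)\big).
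\]
For any diffusion satisfying (H1), (H4)(b) holds for
\[
f(x,\alpha,\mu)=F\big(x,\alpha,k_\mu(x,\alpha)\big)+F_1\big(x,\mu(x)\big),
\]
provided $F_1(x,\cdot)$ is nondecreasing. In neither case is a sign condition imposed on $k$ or $F$.
\end{example}

\end{document}
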